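\documentclass[10pt]{article}

\usepackage{fullpage,parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{E}
\let\P\relax
\DeclareMathOperator{\P}{P}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\Dv}{\mathbf{D}}
\newcommand{\Hv}{\mathbf{H}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\zetav}{\boldsymbol{\zeta}}
\newcommand{\xhv}{\hat{\mathbf{x}}}

\title{Untrained Neural Nets for Snapshot Compressive Imaging:\\
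A Short Proof and a Sharper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Snapshot compressive imaging (SCI) adds $B$ masked frames of $n$ pixels into one
image. Zhao, Chen, Yuan and Jalali bounded the error of recovering the frames by
fitting an untrained neural network with $k$ parameters to that image. We give a
short, self-contained proof of their main theorem, with the same constants and
the same probability. The proof has no quantizer, no codebook and no auxiliary
reconstruction, and the only probability inequality it quotes is Markov's. It
also gives more. The term $(kB^2\log\log n/n)^{1/4}$ in the error improves to
order $(kB\log\log n/n)^{1/2}$, which squares the number of frames for which
recovery is guaranteed. The two theorems of the same authors on noisy
measurements follow by changing one inequality.
\end{abstract}

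\section{Introduction}

Snapshot compressive imaging (SCI) acquires a video or a spectral data cube in a
single exposure. Each frame is multiplied by a mask, and the sensor records the
sum of the masked frames \cite{yuan2021}. Separating the frames again requires a
model of the source. One such model is the range of an untrained neural network
(UNN), known as a deep image prior (DIP) \cite{ulyanov2018}.

Zhao, Chen, Yuan and Jalali \cite[Theorem~3.1]{zhao2024} proved a recovery
guarantee for least squares over this range when the masks are Bernoulli. Their
proof reduces the network to a compression code. It quantizes the parameters and
replaces the reconstruction by a nearby codeword. It then controls two events on
squared residuals by Hoeffding's inequality and a union bound, converts the
squares back to norms, returns from the codeword to the reconstruction, and
tunes four auxiliary parameters.

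In this work, we study the norm of the residual directly, as a random function
of the parameters. This function is Lipschitz, and with high probability it is
uniformly close to its root mean square. A minimizer of the first function
therefore nearly minimizes the second, and the second is comparable to the
reconstruction error.

\subsection{Contributions of this Work}

\paragraph{A simpler proof:} We derive \cite[Theorem~3.1]{zhao2024} from a
single event and a one-line chain of inequalities, applied to the reconstruction
itself. The event comes from two classical lemmas, each proved here in a few
lines. Sections~\ref{sec:prelim} and~\ref{sec:proof-main} contain the entire
argument.

\paragraph{By-products:} \textbf{i)} We never pass from a deviation of squares
to a deviation of norms, so the fourth root in the error becomes a square root.
\textbf{ii)} The admissible number of frames grows from about $\sqrt{n/k}$ to
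about $n/k$. \textbf{iii)} Noise affects only one link of the chain, so one
short argument covers both \cite[Theorems~3.4 and~3.5]{zhao2024}.

\subsection{Notations}

Bold letters denote vectors and matrices. We split $\vv\in\mathbb{R}^{nB}$ into
frames $\vv_1,\ldots,\vv_B\in\mathbb{R}^n$, and $v_{ij}$ is entry $j$ of
$\vv_i$. The logarithm $\log$ has base $2$, and
\[
\ell=\log\log n .
\]
We assume $n\geq3$, so that $\ell>1/2$. For smaller $n$, the theorems of
\cite{zhao2024} are vacuous or undefined. Lipschitz constants refer to Euclidean
norms.

\section{Related Work}

\textbf{Recovery guarantees for SCI.} Jalali and Yuan \cite{jalali2019} analyzed
least squares over the codebook of a compression code, with Gaussian masks. Zhao
and Jalali extended that analysis to binary masks \cite{zhao2023,zhao2025masks}
and to saturated sensors \cite{zhao2025sat}. These works treat finite codebooks
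and use concentration of the squared residual. The closest work to ours is
\cite{zhao2024}, which carries the method over to UNNs. We know of no other
proof of its main theorem. We keep three elementary ingredients of that proof:
the comparison with the best approximation of the signal, a bound on the
operator norm of the sensing matrix, and the second-moment identity
\eqref{eq:moment}.

\textbf{Lipschitz generative models.} Bora et al.\ \cite{bora2017} proved
recovery guarantees for Lipschitz generators and dense Gaussian matrices by
means of nets. Adcock, Cardenas and Dexter \cite{adcock2023} allow very general
linear measurements. They rely on Dudley's and Talagrand's inequalities, and
their bounds contain unspecified constants.

\textbf{Probabilistic tools.} Neither of our lemmas is new.
Lemma~\ref{lem:sqrt} is a form of Okamoto's square-root inequality for the
binomial distribution \cite{okamoto1959}, extended to bounded summands by the
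convexity step of Hoeffding \cite{hoeffding1963}. Lemma~\ref{lem:volume} takes
the place of quantization and the union bound. Its idea, that a regular function
with one large value is large on a set of definite volume, goes back to work on
random trigonometric polynomials \cite{salem1954,kahane1985}. A related volume
argument was used for generative priors in \cite{daskalakis2020}. Our
contribution is to apply these two tools to the unsquared SCI residual.

\section{DIP for SCI inverse problem}

\subsection{SCI inverse problem}

The unknown signal $\xv\in\mathbb{R}^{nB}$ is observed through
\[
\yv=\Hv\xv+\zv,\qquad \Hv=[\Dv_1,\ldots,\Dv_B],\qquad
\Dv_i=\diag(D_{i1},\ldots,D_{in}).
\]
The mask entries $D_{ij}$ are i.i.d.\ $\Bern(p)$ with $0<p<1$, and
$\zv\in\mathbb{R}^n$ is noise. Thus $(\Hv\vv)_j=\sum_{i=1}^BD_{ij}v_{ij}$, and
for fixed $\vv$ these $n$ entries are independent.

\subsection{Theoretical analysis of DIP-based SCI recovery}

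A UNN with parameters $\theta\in[0,1]^k$ maps a random input $\uv$ to
$g_\theta(\uv)\in\mathbb{R}^{nB}$. The input is independent of the masks and the
noise, so we fix it and write $g_\theta$. The reconstruction is
\begin{equation}\label{eq:dip}
\xhv=g_{\hat\theta},\qquad
\hat\theta\in\argmin_{\theta\in[0,1]^k}\|\yv-\Hv g_\theta\|_2 .
\end{equation}
All bounds below hold for all minimizers simultaneously.

\textbf{DIP hypothesis:} The map $\theta\mapsto g_\theta$ is $L$-Lipschitz on
$[0,1]^k$, and for some $\delta\geq0$ and $\rho>0$,
\begin{equation}\label{eq:hyp}
\min_\theta\frac{1}{\sqrt{nB}}\|\xv-g_\theta\|_2\leq\delta,
\qquad
\max_\theta\|\xv-g_\theta\|_\infty\leq\rho .
\end{equation}

\begin{remark}\label{rem:hyp}
This is the setting of \cite{zhao2024}, with two points taken from its proof.
The statement there prints $1/(nB)$ in the definition of $\delta$, while the
proof uses $1/\sqrt{nB}$. Also, $\rho$ is defined only in the proof, where the
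amplitude bound $\rho/2$ is stated for signals and used for network outputs as
well. Appendix~\ref{app:hyp} shows that the theorem fails without either
convention.
\end{remark}

\subsubsection{Noise-free measurements}

The second bound in the next theorem is \cite[Theorem~3.1]{zhao2024}. The first
is the sharper bound that the proof produces on the way. Define
\begin{equation}\label{eq:eps}
\epsilon=4\rho\sqrt{\frac{kB\ell}{n}}+\frac{L}{\log n}\sqrt{\frac kn}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume the DIP hypothesis, let $\yv=\Hv\xv$, and let $\xhv$ be given by
\eqref{eq:dip}. With probability larger than $1-2^{-0.5k\log\log n+1}$,
\begin{equation}\label{eq:sharp}
\frac{1}{\sqrt{nB}}\|\xv-\xhv\|_2\leq
\sqrt{1+\frac{Bp}{1-p}}\,\delta+\frac{\epsilon}{\sqrt{p(1-p)}},
\end{equation}
and consequently
\begin{equation}\label{eq:original}
\begin{split}
\frac{1}{\sqrt{nB}}\|\xv-\xhv\|_2\leq{}&
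\sqrt{1+\frac{Bp}{1-p}}\,\delta
+\frac{2\rho}{\sqrt{p(1-p)}}\Big(\frac{kB^2\log\log n}{n}\Big)^{1/4}\\
&+\frac{L}{\log n}\sqrt{\frac{k}{nB}}\Big(\frac{B}{\sqrt{p(1-p)}}+1\Big).
\end{split}
\end{equation}
\end{theorem}

Substituting in \eqref{eq:eps} and using $\ell>1/2$ gives a bound on the number
of recoverable frames.

\begin{corollary}\label{cor:frames}
If
\begin{equation}\label{eq:frames}
B\leq\frac{n}{k(\log n)(\log\log n)},
\end{equation}
then $\epsilon\leq4\rho(\log n)^{-1/2}+\sqrt2\,L(\log n)^{-3/2}$ in
Theorem~\ref{thm:main}.
\end{corollary}

In comparison, \cite[Corollary~3.2]{zhao2024} requires $B$ to be at most the
square root of the right side of \eqref{eq:frames}, and its remainder has order
$(\log n)^{-1/4}$.

\subsubsection{Noisy measurements}

The results of this subsection are not needed for Theorem~\ref{thm:main}. They
show that the simplification carries over to Gaussian noise, both for the full
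signal and for the mean frame. Define
\[
\lambda=\frac{L}{\log n}\sqrt{\frac{k}{nB}},\qquad
\epsilon_z=\sigma_z\sqrt{\frac{32k\ell}{nB}}+\sqrt{3\sigma_z\lambda}.
\]

\begin{theorem}\label{thm:noise}
Assume the DIP hypothesis and \eqref{eq:frames}. Let $\yv=\Hv\xv+\zv$, where
$\zv\sim\mathcal{N}(\mathbf{0},\sigma_z^2I_n)$ is independent of $\Hv$. With
probability larger than $1-3\cdot2^{-0.5k\log\log n}-\ex^{-n}$,
\begin{align}
\frac{1}{\sqrt{nB}}\|\xv-\xhv\|_2
&\leq\sqrt{1+\frac{Bp}{1-p}}\,\delta+\frac{\epsilon+\epsilon_z}{\sqrt{p(1-p)}},
\label{eq:noise-full}\\
\frac{1}{\sqrt n}\Big\|\frac1B\sum_{i=1}^B(\xv_i-\xhv_i)\Big\|_2
&\leq\sqrt{1+\frac{1}{pB}}\,\delta+\frac{\epsilon+\epsilon_z}{p\sqrt B}.
\label{eq:noise-mean}
\end{align}
Moreover,
\begin{equation}\label{eq:noise-size}
\epsilon+\epsilon_z\leq\frac{4\rho+6\sigma_z}{\sqrt{\log n}}+\frac{5L}{\log n}.
\end{equation}
\end{theorem}

This contains the two noisy theorems of \cite{zhao2024}, whose asymptotic terms
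treat $\rho$ and $L$ as constants. Since $\sqrt{p(1-p)}\leq1/2$, the $\sigma_z$
term of \eqref{eq:noise-size} contributes at most
$3\sigma_z/(p(1-p)\sqrt{\log n})$ to \eqref{eq:noise-full}. For large $n$, the
other terms contribute at most $\rho(\log n)^{-1/8}/\sqrt{p(1-p)}$. This gives
\cite[Theorem~3.4]{zhao2024} with, in its notation, $\alpha_n=\gamma_n=0$, and
$\beta_n=0$ for large $n$. For fixed $\sigma_z$, \eqref{eq:noise-mean} gives
\cite[Theorem~3.5]{zhao2024} with $\upsilon_n=O((\log n)^{-1/2})$.

\section{Proofs}

We first prove the two lemmas and then the two theorems.

\subsection{Preliminary results}\label{sec:prelim}

\begin{lemma}[Square root of a sum]\label{lem:sqrt}
Let $S=U_1+\cdots+U_n$, where the $U_j\in[0,1]$ are independent, and let
$a=\sqrt{\E S}$. For every $t>0$,
\[
\P\big(|\sqrt S-a|>t\big)\leq2\ex^{-t^2}.
\]
\end{lemma}

\begin{proof}
We may assume $a>0$. For $w>0$, convexity gives $w^{U_j}\leq1+(w-1)U_j$, and
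hence $\E w^S\leq\ex^{(w-1)a^2}$. Take $w=b/a$ with $b>0$. Since
$1/w\leq\ex^{1/w-1}$,
\[
\E\,(b/a)^{S-b^2}\leq\ex^{(b/a-1)a^2+(a/b-1)b^2}=\ex^{-(a-b)^2}.
\]
The variable on the left is at least $1$ when $\sqrt S>b>a$, and also when
$\sqrt S<b<a$. Apply Markov's inequality with $b=a\pm t$. (If $a-t\leq0$, the
lower tail is empty.)
\end{proof}

\begin{lemma}[From one point to all points]\label{lem:volume}
Let $F$ be a random $K$-Lipschitz function on $[0,1]^k$, where $K$ may be
random. If $\P(F(\theta)>0)\leq\eta$ for each $\theta$, then for $0<h\leq1$,
\[
\P\big(\max_\theta F(\theta)>Kh\sqrt k\big)\leq\eta h^{-k}.
\]
\end{lemma}

\begin{proof}
If $F(\theta_0)>Kh\sqrt k$, then $F>0$ throughout a subcube of side $h$ that
contains $\theta_0$. An independent uniform point $\Theta\in[0,1]^k$ falls in
this subcube with probability $h^k$. Hence
$h^k\P(\max F>Kh\sqrt k)\leq\P(F(\Theta)>0)\leq\eta$.
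\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

Define the residual and its root mean square by
\[
R(\theta)=\frac{1}{\sqrt{nB}}\|\Hv(\xv-g_\theta)\|_2,\qquad
r(\theta)=\sqrt{\E[R(\theta)^2]}.
\]
The matrix $\Hv\Hv^\top$ is diagonal with entries at most $B$, so $R$ is
$(L/\sqrt n)$-Lipschitz. By the triangle inequality in mean square, so is $r$.

For fixed $\theta$, the entries of $\Hv(\xv-g_\theta)/(B\rho)$ are independent
and lie in $[-1,1]$. Lemma~\ref{lem:sqrt}, applied to their squares with
$t=2\sqrt{k\ell}$, shows that
\[
F(\theta)=|R(\theta)-r(\theta)|-2\rho\sqrt{kB\ell/n}
\]
is positive with probability at most $2\ex^{-4k\ell}$. By
Lemma~\ref{lem:volume} with $K=2L/\sqrt n$ and $h=1/(4\log n)$,
\begin{equation}\label{eq:event}
|R(\theta)-r(\theta)|\leq\epsilon/2\quad\text{for all }\theta,
\end{equation}
except with probability at most $2\ex^{-4k\ell}(4\log n)^k<2^{-0.5k\ell+1}$.
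Here we used $\ex^4>2^{5.5}$ and $4\log n=2^{2+\ell}<2^{5\ell}$.

Let $\tilde\theta$ attain the minimum in \eqref{eq:hyp}. Since $\hat\theta$
minimizes $R$, on the event \eqref{eq:event} we have
\begin{equation}\label{eq:chain}
r(\hat\theta)\;\leq\;R(\hat\theta)+\epsilon/2\;\leq\;R(\tilde\theta)+\epsilon/2
\;\leq\;r(\tilde\theta)+\epsilon .
\end{equation}
For fixed $\vv$, adding the squared mean and the variance of each entry of
$\Hv\vv$ gives
\begin{equation}\label{eq:moment}
\E\|\Hv\vv\|_2^2=p^2\Big\|\sum_{i=1}^B\vv_i\Big\|_2^2+p(1-p)\|\vv\|_2^2,
\end{equation}
and the first term on the right lies between $0$ and $Bp^2\|\vv\|_2^2$. So
\eqref{eq:chain} yields
\[
\sqrt{p(1-p)}\;\frac{\|\xv-\xhv\|_2}{\sqrt{nB}}
\leq\sqrt{p(1-p)+Bp^2}\;\delta+\epsilon,
\]
which is \eqref{eq:sharp}.

If $k\ell/n\leq1/16$, then $4(kB\ell/n)^{1/2}\leq2(kB^2\ell/n)^{1/4}$, and
\eqref{eq:sharp} implies \eqref{eq:original} term by term. Otherwise the middle
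term of \eqref{eq:original} exceeds $\rho$, while the left side is at most
$\rho$ by \eqref{eq:hyp}. \qed

\subsection{Proof of Theorem \ref{thm:noise}}

Keep $R$, $r$ and $\tilde\theta$ as above. The event \eqref{eq:event} does not
involve the noise, so only the middle inequality of \eqref{eq:chain} has to be
replaced. Put
\[
\zetav=\frac{\zv}{\sqrt{nB}},\qquad
\wv_\theta=\frac{\Hv(g_\theta-g_{\tilde\theta})}{\sqrt{nB}},\qquad
s=\sigma_z\sqrt{\frac{8k\ell}{nB}},\qquad
G(\theta)=\langle\zetav,\wv_\theta\rangle-s\|\wv_\theta\|_2 .
\]
Conditionally on $\Hv$, the inner product is a centered Gaussian with variance
$\sigma_z^2\|\wv_\theta\|_2^2/(nB)$. The Gaussian tail bound gives
$\P(G(\theta)>0)\leq\ex^{-4k\ell}$. Also, $G$ is Lipschitz with constant
$K=(\|\zetav\|_2+s)L/\sqrt n$. By Lemma~\ref{lem:volume} with the same $h$,
we have $\max G\leq K\sqrt k/(4\log n)$ except with probability less than
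$2^{-0.5k\ell}$.

Condition \eqref{eq:frames} implies $k\ell\leq n$, so $s\leq3\sigma_z/\sqrt B$.
For $\sigma_z>0$ we have $\E\exp(\|\zv\|_2^2/(4\sigma_z^2))=2^{n/2}$. By
Markov's inequality, $\|\zetav\|_2\leq3\sigma_z/\sqrt B$ except with probability
at most $2^{n/2}\ex^{-9n/4}<\ex^{-n}$. (For $\sigma_z=0$ this is trivial.)
Hence, with the probability stated in the theorem, both \eqref{eq:event} and
$2\max G\leq3\sigma_z\lambda$ hold.

Expand $\|\yv-\Hv g_{\hat\theta}\|_2^2\leq\|\yv-\Hv g_{\tilde\theta}\|_2^2$ and
use $\|\wv_{\hat\theta}\|_2\leq R(\hat\theta)+R(\tilde\theta)$ to get
\[
R(\hat\theta)^2-R(\tilde\theta)^2\leq2\langle\zetav,\wv_{\hat\theta}\rangle
\leq2s\big(R(\hat\theta)+R(\tilde\theta)\big)+3\sigma_z\lambda .
\]
Thus $(R(\hat\theta)-s)^2\leq(R(\tilde\theta)+s)^2+3\sigma_z\lambda$, and so
$R(\hat\theta)\leq R(\tilde\theta)+\epsilon_z$. The chain \eqref{eq:chain}
becomes
\[
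r(\hat\theta)\leq r(\tilde\theta)+\epsilon+\epsilon_z
\leq\sqrt{p(1-p)+Bp^2}\;\delta+\epsilon+\epsilon_z .
\]
Bounding $r(\hat\theta)$ from below by means of the second term of
\eqref{eq:moment} gives \eqref{eq:noise-full}. Using the first term instead
gives \eqref{eq:noise-mean}.

Finally, \eqref{eq:frames} gives $k\ell/(nB)\leq1/\log n$ and
$\lambda\leq\sqrt2\,L(\log n)^{-3/2}$. By the inequality of arithmetic and
geometric means,
\[
\sqrt{3\sigma_z\lambda}\leq\frac{\sigma_z}{3\sqrt{\log n}}
+\frac94\lambda\sqrt{\log n}.
\]
Together with Corollary~\ref{cor:frames}, these bounds prove
\eqref{eq:noise-size}, because $\sqrt{32}+\frac13<6$ and
$\sqrt2\,(1+\frac94)<5$. \qed

\section{Conclusion}

The recovery guarantee of \cite{zhao2024} follows from one fact: the norm of the
residual is uniformly close to its root mean square. Proving this directly
removes the reduction to a compression code, improves the rate, and confines the
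effect of noise to one inequality.

Like the original theorem, our results concern a global minimizer of
\eqref{eq:dip}, and they do not show that a given algorithm finds one. The proof
also needs the masks to be independent across pixels. Masks with spatial
dependence would require a substitute for Lemma~\ref{lem:sqrt}.

\appendix

\section{The two conventions in Remark \ref{rem:hyp}}\label{app:hyp}

\textbf{Normalization of $\delta$.} Let every entry of $\xv$ equal $\rho/2$, and
let $g_\theta=-\xv$ for all $\theta$. The normalization $1/(nB)$ would allow
$\delta=\rho/\sqrt{nB}$. As $n\to\infty$ with $k$, $B$, $p$, $\rho$ and $L$
fixed, the right side of \eqref{eq:original} would tend to $0$, while the left
side equals $\rho$.

\textbf{Amplitude of the outputs.} Take $k=B=1$, $p=1/2$, $\xv=\mathbf{0}$ and
$g_\theta=M\theta\,\ev_1+(1-\theta)\ev_2$, where $\ev_1,\ev_2$ are coordinate
vectors. Then $L=\sqrt{M^2+1}$ and $\delta=1/\sqrt n$ are admissible. With
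probability $1/4$ we have $D_{11}=0$ and $D_{12}=1$. In that case the unique
minimizer is $\hat\theta=1$, and the left side of \eqref{eq:original} is
$M/\sqrt n$. Fix $\rho$ and $n>2^{64}$, so that the permitted failure
probability is below $1/4$. As $M\to\infty$, the right side is
$3M/(\sqrt n\log n)+O(1)$, and \eqref{eq:original} fails. An amplitude bound on
$\xv$ alone is therefore not enough.

\end{document}
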